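\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cum}{\operatorname{cum}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\title{Kernelized Cumulants: Characterization without Stone--Weierstrass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnier, Oberhauser and Szab\'o showed that the cumulants of bounded,
continuous, point-separating kernels determine a probability measure on a
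product of Polish spaces. Their proof rests on a Stone--Weierstrass theorem for
Radon measures. We prove the same theorem in under a page, with no
approximation theorem and no uniqueness theorem for measures. The argument uses
one explicit sequence of polynomials, one finite subcover, dominated
convergence and inner regularity. The version for Banach-valued features and
the characterization of independence follow in a few lines. For three or more
variables the published independence criterion is false; we give a
counterexample and prove the criterion with a corrected index set.
\end{abstract}

\section{Introduction}

Moments and cumulants are two coordinate systems for the same information. The
second moment of a real random variable is its variance plus its squared mean,
and in every degree the moment is the cumulant plus terms of lower degree. To
show that cumulants determine a distribution, the real task is therefore to get
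from expectations of polynomials to probabilities of sets. This is usually done
by approximating all continuous functions first. We go from polynomials to sets
directly.

\paragraph{Kernel embeddings.}
A kernel maps data into a reproducing kernel Hilbert space (RKHS). The mean of
the mapped data underlies the maximum mean discrepancy (MMD;
\citealp{gretton12}) and the Hilbert--Schmidt independence criterion (HSIC;
\citealp{gretton05}), and kernels for which this mean determines the
distribution are called characteristic \citep{sriperumbudur10}.
\citet{bonnier23} introduced cumulants of all degrees in this setting. Their
main theorem (Theorem~2 there and here) says that the full sequence determines
the distribution as soon as the kernels are bounded and continuous and have
injective feature maps. Behind it lies the classical fact that a
point-separating algebra of bounded continuous functions on a Polish space
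separates probability measures \citep[Chapter~3, Theorem~4.5(a)]{ethier86}; see
\citet{lohr16}, \citet{chevyrev22} and \citet{ziegel22} for variants.
\citet{bonnier23} quote this fact in the form given by
\citet[Exercise~7.14.79]{bogachev07}.

\paragraph{Contribution.}
We prove the main theorem under its original hypotheses, without quoting any
result of that kind. The proof has three steps: cumulants determine moments;
moments determine the probability of every finite Boolean combination of
half-spaces; and such combinations separate disjoint compact sets. The second
step needs only a pointwise limit, so no approximation error has to be
controlled anywhere.

The ingredients are classical. The closest earlier work in technique is the
proof of the Weierstrass theorem by \citet{kuhn64}, extended to the
Stone--Weierstrass theorem by \citet{brosowski81}. We use Kuhn's polynomials
$(1-t^n)^{2^n}$, with an extra factor $n$ in the exponent to fix the limit at
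$t=1/2$. Reaching indicators by bounded pointwise limits is familiar from the
functional monotone class theorem, and separating compact sets by finitely many
test functions is a standard device for Radon measures. Our proof that
cumulants vanish under independence is that of \citet{hasebe11}. What we add is
the combination that makes the approximation and uniqueness theorems
unnecessary; we are not aware of an earlier account of it.

\paragraph{Broader impact \& limitations.}
This is a paper about a proof, and it proposes no new test or estimator. One
companion statement of \citet{bonnier23} cannot be recovered as printed: the
``if'' direction of their independence criterion (Theorem~3 and Theorem~4(2)
there) fails for $d\ge3$ variables, see Example~\ref{ex:counter}. We prove it
as printed for $d=2$, and in corrected form for all $d$.

\paragraph{Outline.}
Section~\ref{sec:scalar} treats cumulants of real-valued functions, and
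Section~\ref{sec:kernel} reduces kernelized cumulants to these.
Section~\ref{sec:comparison} compares our argument with earlier ones.
Appendix~\ref{app:background} recalls two textbook facts, and
Appendix~\ref{app:proofs} contains the proofs.

\section{Moments and cumulants}\label{sec:scalar}

Throughout, $\gamma$ and $\eta$ are Borel probability measures on a Polish
space $\cX$. We write $\N=\{0,1,\dots\}$, $\N_+=\{1,2,\dots\}$ and
$[m]=\{1,\dots,m\}$. The set of partitions of $[m]$ is $P(m)$, and $|\pi|$ is
the number of blocks of $\pi\in P(m)$.

\paragraph{Moments.}
Let $f_1,\dots,f_m:\cX\to\R$ be bounded and measurable, and not necessarily
distinct. Their moments are the numbers $\E_\gamma f_B$, where
$f_B=\prod_{a\in B}f_a$ and $B\subseteq[m]$.

\paragraph{Cumulants.}
Their joint cumulant \citep{mccullagh18} is
\begin{equation}\label{eq:cum}
  \cum_\gamma(f_1,\dots,f_m)
  =\sum_{\pi\in P(m)}c_\pi\prod_{B\in\pi}\E_\gamma f_B,
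  \qquad c_\pi=(-1)^{|\pi|-1}(|\pi|-1)!.
\end{equation}
It does not depend on the order of the arguments. A family $\cF$ of functions
\emph{separates points} if for all $x\ne y$ some $f\in\cF$ has $f(x)\ne f(y)$.
All the analysis in this paper goes into the following statement.

\begin{theorem}[Scalar cumulants determine distributions]\label{thm:scalar}
Let $\cF$ be a family of bounded continuous real functions on $\cX$ that
separates points. If
$\cum_\gamma(f_1,\dots,f_m)=\cum_\eta(f_1,\dots,f_m)$ for all $m\ge1$ and all
$f_1,\dots,f_m\in\cF$, then $\gamma=\eta$.
\end{theorem}

The next property is classical, and is needed only for independence.

\begin{lemma}[Vanishing under independence]\label{lem:vanish}
Let $[m]$ be the disjoint union of non-empty sets $I$ and $J$. If the random
vectors $(f_a)_{a\in I}$ and $(f_a)_{a\in J}$ are independent under $\gamma$,
then $\cum_\gamma(f_1,\dots,f_m)=0$.
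\end{lemma}

\section{Kernelized cumulants}\label{sec:kernel}

From now on $\cX=\cX_1\times\dots\times\cX_d$, where each $\cX_j$ is Polish and
carries a bounded continuous kernel $k_j$. Definitions~\ref{def:kappa}
and~\ref{def:separating} are those of \citet{bonnier23}.

\paragraph{Cumulants as sums over partitions.}
Fix $\bi=(i_1,\dots,i_d)\in\N^d$ of degree $m=i_1+\dots+i_d\ge1$. Let
$j_1\le\dots\le j_m$ be the list in which each $j\in[d]$ occurs $i_j$ times.
The space $\cX^\bi=\cX_{j_1}\times\dots\times\cX_{j_m}$ carries the kernel
\[
  k^{\otimes\bi}(u,v)=\prod_{a=1}^m k_{j_a}(u_a,v_a),
\]
whose RKHS we denote by $\cH^{\otimes\bi}$. Given $\pi\in P(m)$, draw
independent points $X^B\sim\gamma$, one for each block $B\in\pi$, and put
$U_a=X^B_{j_a}$ for $a\in B$. Let $\gamma^\bi_\pi$ be the law of
$U=(U_1,\dots,U_m)$. In the terminology of \citet{bonnier23} this is the
partition measure of the diagonal measure, with the coordinates listed in their
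original order.

\begin{definition}[Kernelized cumulants]\label{def:kappa}
The kernelized cumulant of $\gamma$ with index $\bi$ is
\[
  \kappa^\bi(\gamma)=\sum_{\pi\in P(m)}c_\pi\,
  \E_{\gamma^\bi_\pi}k^{\otimes\bi}(U,\cdot)\in\cH^{\otimes\bi},
\]
and $\kappa(\gamma)=(\kappa^\bi(\gamma))_{\bi\ne0}$. We omit the term of degree
zero, which does not depend on $\gamma$.
\end{definition}

\paragraph{Values and inner products of cumulants.}
As an element of an RKHS, $\kappa^\bi(\gamma)$ is a function. Its values are
scalar cumulants of the features
\[
  f_{j,w}:\cX\to\R,\qquad f_{j,w}(x)=k_j(x_j,w)\qquad(j\in[d],\ w\in\cX_j).
\]

\begin{lemma}[Values and inner products]\label{lem:values}
For every $\bi$ of degree $m\ge1$ and every $z\in\cX^\bi$,
\begin{align}
  \kappa^\bi(\gamma)(z)
  &=\cum_\gamma(f_{j_1,z_1},\dots,f_{j_m,z_m}),\label{eq:value}\\
  \langle\kappa^\bi(\gamma),\kappa^\bi(\eta)\rangle_{\cH^{\otimes\bi}}
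  &=\sum_{\pi,\tau\in P(m)}c_\pi c_\tau\,
  \E_{\gamma^\bi_\pi\otimes\eta^\bi_\tau}k^{\otimes\bi}(U,V).\label{eq:inner}
\end{align}
\end{lemma}

Formula~\eqref{eq:inner} is Lemma~1 of \citet{bonnier23}; we prove it again
along with~\eqref{eq:value}.

\begin{definition}[Point-separating kernel]\label{def:separating}
A kernel $k$ is point-separating if $k(x,\cdot)\ne k(y,\cdot)$ whenever
$x\ne y$.
\end{definition}

\subsection{A characterization of probability measures}

\begin{theorem}[Kernelized cumulants determine distributions;
\citealp{bonnier23}]\label{thm:main}
Suppose that $k_1,\dots,k_d$ are bounded, continuous and point-separating.
Then $\kappa(\gamma)=\kappa(\eta)$ holds exactly when $\gamma=\eta$. For each
$\bi$ of degree $m\ge1$,
\begin{multline}\label{eq:distance}
  \|\kappa^\bi(\gamma)-\kappa^\bi(\eta)\|^2_{\cH^{\otimes\bi}}
  =\sum_{\pi,\tau\in P(m)}c_\pi c_\tau\Big[
  \E_{\gamma^\bi_\pi\otimes\gamma^\bi_\tau}k^{\otimes\bi}(U,V)\\
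  +\E_{\eta^\bi_\pi\otimes\eta^\bi_\tau}k^{\otimes\bi}(U,V)
  -2\,\E_{\gamma^\bi_\pi\otimes\eta^\bi_\tau}k^{\otimes\bi}(U,V)\Big].
\end{multline}
\end{theorem}

The squared MMD is the case $d=m=1$ of~\eqref{eq:distance}.

\subsection{A characterization of independence}

Call $\bi\in\N^d$ \emph{mixed} if at least two of its entries are non-zero.

\begin{theorem}[Mixed cumulants detect dependence]\label{thm:independence}
Suppose that $k_1,\dots,k_d$ are bounded, continuous and point-separating.
Then $\gamma$ is the product of its $d$ marginals exactly when
$\kappa^\bi(\gamma)=0$ for all mixed $\bi$. For each $\bi$ of degree $m\ge1$,
\begin{equation}\label{eq:norm}
  \|\kappa^\bi(\gamma)\|^2_{\cH^{\otimes\bi}}
  =\sum_{\pi,\tau\in P(m)}c_\pi c_\tau\,
  \E_{\gamma^\bi_\pi\otimes\gamma^\bi_\tau}k^{\otimes\bi}(U,V).
\end{equation}
\end{theorem}

Theorem~3 of \citet{bonnier23} has $\N_+^d$ in place of the set of mixed
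indices. For $d=2$ the two sets coincide. For $d\ge3$ every index in $\N_+^d$
is mixed, so their ``only if'' direction follows from
Theorem~\ref{thm:independence}. Their ``if'' direction fails.

\begin{example}[Positive indices do not suffice for $d\ge3$]\label{ex:counter}
Let $\cX_j=\{0,1\}$ and $k_j(s,t)=\mathbf 1_{\{s=t\}}$. Let $X_2,\dots,X_d$ be
independent fair coins, let $X_1=X_2$, and let $\gamma$ be the law of
$(X_1,\dots,X_d)$. It is not a product measure. Yet for $\bi\in\N_+^d$ the
arguments in~\eqref{eq:value} with $j_a=d$ and those with $j_a<d$ form two
non-empty independent groups. Hence $\kappa^\bi(\gamma)=0$ by
Lemma~\ref{lem:vanish}.
\end{example}

\section{Comparison with earlier proofs}\label{sec:comparison}

Every route to Theorem~\ref{thm:main} that we know first passes from cumulants
to moments, which is an easy induction. Table~\ref{tab:routes} lists what each
route needs after that. Several of the cited works have more general aims, and
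we list only the tools that bear on the present theorem.

\begin{table}[ht]
\centering\small
\caption{Tools used to pass from moments to measures, apart from elementary
topology and integration.}\label{tab:routes}
\medskip
\begin{tabular}{p{0.29\textwidth}p{0.63\textwidth}}
\toprule
Route & Tools\\
\midrule
\citet{bonnier23} & inner regularity; injectivity of the pushforward to feature
space; Stone--Weierstrass for Radon measures\\[2pt]
\citet{ethier86} & tightness; Stone--Weierstrass on a compact set; damping of
the approximant off that set; continuous functions determine measures\\[2pt]
\citet{lohr16} & a countable subfamily; Borel isomorphism with a subset of the
Hilbert cube; Stone--Weierstrass on the cube\\[2pt]
\citet{chevyrev22} & Stone--Weierstrass and duality theorems for the strict
topology \citep{giles71}\\[2pt]
\citet{ziegel22} & uniqueness for moment generating functions on $\R^n$;
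finite-rank projections; bimeasurability of Borel injections\\[2pt]
Monotone classes (folklore) & functional monotone class theorem; a countable
separating family generates the Borel $\sigma$-algebra\\
\midrule
Appendix~\ref{app:scalar} & inner regularity\\
\bottomrule
\end{tabular}
\end{table}

The shortest mixture of the earlier routes that we know maps $\cX$ into a cube
by countably many features. It then applies Stone--Weierstrass on the cube,
uses that continuous functions determine measures, and returns to $\cX$ by
inner regularity. Of these four ingredients our proof keeps only the last.

The saving is not obtained by writing out a proof of Stone--Weierstrass in
place of the citation. Even the elementary proof of \citet{brosowski81} takes
two covering arguments with error bounds and then a staircase approximation,
and the measure theory would still remain to be done. Two observations remove
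that work. First, integrals respect bounded pointwise limits, so Kuhn's
polynomials yield exact indicators, which can be combined without error.
Second, all the approximating polynomials take values in $[0,1]$ on the whole
of $\cX$, so nothing has to be compactified or damped.

The remaining ingredient, inner regularity, is the only place where
completeness enters. Every proof has to use completeness somewhere, as a
standard construction shows.

\begin{example}[Separable metric spaces are not enough]
Split $[0,1]$ into sets $S_0$ and $S_1$ of outer Lebesgue measure one. On
$\cX=(S_0\times\{0\})\cup(S_1\times\{1\})\subseteq\R^2$ the kernel
$k((s,a),(t,b))=st$ is bounded, continuous and point-separating. The traces of
Lebesgue measure on $S_0$ and on $S_1$ give two mutually singular Borel
probability measures on $\cX$. The first coordinate is uniform under both, so
by~\eqref{eq:value} they have the same kernelized cumulants.
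\end{example}

\section{Conclusion}

A kernelized cumulant is a function whose values are ordinary joint cumulants.
These fix the probabilities of the cells cut out by finitely many half-spaces,
and such cells suffice to tell two Borel probability measures on a Polish space
apart. Independence is the special case in which one of the two measures is the
product of the marginals of the other. This comparison also shows why the
independence criterion has to involve the mixed indices.

\begin{thebibliography}{99}

\bibitem[Bogachev(2007)]{bogachev07}
Bogachev, V.~I. (2007). \emph{Measure Theory}. Springer.

\bibitem[Bonnier et~al.(2023)]{bonnier23}
Bonnier, P., Oberhauser, H., and Szab\'o, Z. (2023). Kernelized cumulants:
Beyond kernel mean embeddings. In \emph{Advances in Neural Information
Processing Systems}. arXiv:2301.12466.

\bibitem[Brosowski and Deutsch(1981)]{brosowski81}
Brosowski, B. and Deutsch, F. (1981). An elementary proof of the
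Stone--Weierstrass theorem. \emph{Proceedings of the American Mathematical
Society}, 81:89--92.

\bibitem[Chevyrev and Oberhauser(2022)]{chevyrev22}
Chevyrev, I. and Oberhauser, H. (2022). Signature moments to characterize laws
of stochastic processes. \emph{Journal of Machine Learning Research}, 23.
arXiv:1810.10971.

\bibitem[Ethier and Kurtz(1986)]{ethier86}
Ethier, S.~N. and Kurtz, T.~G. (1986). \emph{Markov Processes: Characterization
and Convergence}. Wiley.

\bibitem[Giles(1971)]{giles71}
Giles, R. (1971). A generalization of the strict topology. \emph{Transactions
of the American Mathematical Society}, 161:467--474.

\bibitem[Gretton et~al.(2012)]{gretton12}
Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B., and Smola, A. (2012).
A kernel two-sample test. \emph{Journal of Machine Learning Research},
13:723--773.

\bibitem[Gretton et~al.(2005)]{gretton05}
Gretton, A., Bousquet, O., Smola, A., and Sch\"olkopf, B. (2005). Measuring
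statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic
Learning Theory}, pages 63--77.

\bibitem[Hasebe and Saigo(2011)]{hasebe11}
Hasebe, T. and Saigo, H. (2011). Joint cumulants for natural independence.
\emph{Electronic Communications in Probability}, 16. arXiv:1005.3900.

\bibitem[Kuhn(1964)]{kuhn64}
Kuhn, H. (1964). Ein elementarer Beweis des Weierstrassschen
Approximationssatzes. \emph{Archiv der Mathematik}, 15:316--317.

\bibitem[L\"ohr and Rippl(2016)]{lohr16}
L\"ohr, W. and Rippl, T. (2016). Boundedly finite measures: Separation and
convergence by an algebra of functions. \emph{Electronic Communications in
Probability}, 21(60):1--16.

\bibitem[McCullagh(2018)]{mccullagh18}
McCullagh, P. (2018). \emph{Tensor Methods in Statistics}. Dover, second
edition.

\bibitem[Sriperumbudur et~al.(2010)]{sriperumbudur10}
Sriperumbudur, B., Gretton, A., Fukumizu, K., Sch\"olkopf, B., and Lanckriet,
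G. (2010). Hilbert space embeddings and metrics on probability measures.
\emph{Journal of Machine Learning Research}, 11:1517--1561.

\bibitem[Streitberg(1990)]{streitberg90}
Streitberg, B. (1990). Lancaster interactions revisited. \emph{Annals of
Statistics}, 18:1878--1885.

\bibitem[Ziegel et~al.(2022)]{ziegel22}
Ziegel, J., Ginsbourger, D., and D\"umbgen, L. (2022). Characteristic kernels
on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588.

\end{thebibliography}

\appendix

\section{Technical background}\label{app:background}

\paragraph{Inner regularity.}
For a Borel probability measure $\gamma$ on a Polish space and a Borel set $A$,
\begin{equation}\label{eq:ulam}
  \gamma(A)=\sup\{\gamma(K):K\subseteq A,\ K\text{ compact}\}.
\end{equation}
This is Ulam's theorem \citep[Theorem~7.1.7]{bogachev07}. Its textbook proof
involves neither moments nor polynomials. The Borel sets that can be
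approximated in measure by closed sets from inside and by open sets from
outside form a $\sigma$-algebra containing the closed sets, so some closed
$C\subseteq A$ has $\gamma(C)>\gamma(A)-\varepsilon$. By separability, some
finite union $D_n$ of closed balls of radius $1/n$ has
$\gamma(D_n)>1-\varepsilon2^{-n}$. The set $C\cap\bigcap_{n\ge1}D_n$ is closed
and totally bounded in a complete metric, hence compact, and its measure
exceeds $\gamma(A)-2\varepsilon$.

\paragraph{Mean embeddings.}
If $k$ is a bounded continuous kernel on a separable metric space, then
$u\mapsto k(u,\cdot)$ is bounded and continuous, since
$\|k(u,\cdot)-k(v,\cdot)\|^2=k(u,u)-2k(u,v)+k(v,v)$. The Bochner mean
$\E\,k(U,\cdot)$ therefore exists for every random point $U$. By the
reproducing property,
\begin{equation}\label{eq:mean}
  \langle\E\,k(U,\cdot),h\rangle=\E\,h(U)
  \qquad\text{for every $h$ in the RKHS of $k$.}
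\end{equation}

\section{Proofs}\label{app:proofs}

Sections~\ref{app:scalar} and~\ref{app:main} make up the whole proof of the
main theorem. Section~\ref{app:independence} deals with independence, and
Section~\ref{app:banach} with Banach-valued features.

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

By a \emph{polynomial} we mean a linear combination of the constant $1$ and of
finite products of members of $\cF$.

\medskip\noindent\textbf{Step 1: moments.}
In~\eqref{eq:cum} the one-block partition contributes
$\E_\gamma[f_1\cdots f_m]$, and all other terms involve only expectations of
shorter products. Induction on $m$ gives $\E_\gamma p=\E_\eta p$ for every
polynomial $p$.

\medskip\noindent\textbf{Step 2: half-spaces.}
Let $\cA$ be the class of sets whose indicator is the pointwise limit of a
sequence of polynomials with values in $[0,1]$. If $p$ and $q$ are such
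polynomials, so are $1-p$ and $pq$. Hence $\cA$ is a Boolean algebra of Borel
sets. By Step~1 and dominated convergence, $\gamma=\eta$ on $\cA$.

For every polynomial $g:\cX\to[0,1]$ the set $\{g<\frac12\}$ belongs to $\cA$.
Indeed, Bernoulli's inequality and $1-t\le e^{-t}$ give
\[
  1-n(2g)^n\;\le\;(1-g^n)^{n2^n}\;\le\;e^{-n(2g)^n}.
\]
The middle term is a polynomial with values in $[0,1]$. As $n\to\infty$, it
tends to $1$ where $g<\frac12$ and to $0$ where $g\ge\frac12$.

\medskip\noindent\textbf{Step 3: compact sets.}
Let $K,L\subseteq\cX$ be disjoint and compact. For $(x,y)\in K\times L$ choose
$f\in\cF$ with $f(x)\ne f(y)$, and put
\[
  g=\tfrac12+\varepsilon\Big(f-\tfrac{f(x)+f(y)}2\Big).
\]
Since $f$ is bounded, a small $\varepsilon\ne0$ with the sign of $f(y)-f(x)$
gives $0\le g\le1$ on $\cX$ and $g(x)<\frac12<g(y)$. Thus the open rectangles
$\{g<\frac12\}\times\{g>\frac12\}$ cover $K\times L$. Take a finite subcover,
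given by $g_1,\dots,g_r$. The sets $\{g_a<\frac12\}$ and their complements cut
$\cX$ into finitely many cells. Each cell is in $\cA$, and no cell meets both
$K$ and $L$. The union $W$ of the cells that meet $K$ therefore satisfies
$W\in\cA$ and $K\subseteq W\subseteq\cX\setminus L$, so
\[
  \gamma(K)\le\gamma(W)=\eta(W)\le1-\eta(L).
\]
For a Borel set $A$, take suprema over compact $K\subseteq A$ and
$L\subseteq\cX\setminus A$. By~\eqref{eq:ulam} we get $\gamma(A)\le\eta(A)$,
and by symmetry $\gamma(A)=\eta(A)$. \qed

\subsection{Proof of Lemma~\ref{lem:values} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Apply~\eqref{eq:mean} with $h=k^{\otimes\bi}(z,\cdot)$. As the points $X^B$ are
independent, the value of $\E_{\gamma^\bi_\pi}k^{\otimes\bi}(U,\cdot)$ at $z$
is
\[
  \E_{\gamma^\bi_\pi}k^{\otimes\bi}(U,z)
  =\prod_{B\in\pi}\E_\gamma\prod_{a\in B}f_{j_a,z_a}.
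\]
Summing with weights $c_\pi$ gives~\eqref{eq:value}. Taking instead
$h=\E_{\eta^\bi_\tau}k^{\otimes\bi}(V,\cdot)$ and summing with weights
$c_\pi c_\tau$ gives~\eqref{eq:inner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions in $\cF=\{f_{j,w}:j\in[d],\,w\in\cX_j\}$ are bounded and
continuous. They separate points, because $x_j\ne y_j$ implies
$k_j(x_j,w)\ne k_j(y_j,w)$ for some $w$. Any finite list from $\cF$ can be
sorted by the index $j$ without changing its cumulant, and then has the form
in~\eqref{eq:value}. So $\kappa(\gamma)=\kappa(\eta)$ implies $\gamma=\eta$ by
Theorem~\ref{thm:scalar}. The converse is trivial, and~\eqref{eq:distance}
follows from~\eqref{eq:inner} by expanding the square.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vanish} and Theorem~\ref{thm:independence}}
\label{app:independence}

\begin{proof}[Proof of Lemma~\ref{lem:vanish}]
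We follow \citet[Proposition~3.5]{hasebe11}. Let $X^1,\dots,X^N$ be independent
with law $\gamma$, and let $S_a=\sum_{n=1}^Nf_a(X^n)$. For non-empty
$T\subseteq[m]$, expand $\prod_{a\in T}S_a$ and group the terms according to
which factors use the same sample point. This gives
\[
  M_T(N):=\E\prod_{a\in T}S_a
  =\sum_{\pi\text{ partition of }T}N(N-1)\cdots(N-|\pi|+1)
  \prod_{B\in\pi}\E_\gamma f_B .
\]
The falling factorial is a polynomial in $N$ with constant term $0$ and linear
coefficient $c_\pi$. Hence every $M_T$ is divisible by $N$, and the linear
coefficient of $M_{[m]}$ is $\cum_\gamma(f_1,\dots,f_m)$. By independence
$M_{[m]}(N)=M_I(N)M_J(N)$ for all $N\ge1$, so the polynomial $M_{[m]}$ is
divisible by $N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independence}]
Let $\gamma$ be a product measure and let $\bi$ be mixed. Then
$\kappa^\bi(\gamma)$ is the zero function, by~\eqref{eq:value} and
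Lemma~\ref{lem:vanish} with $I=\{a:j_a=j_1\}$.

Conversely, suppose that all mixed cumulants of $\gamma$ vanish, and let $\eta$
be the product of the marginals of $\gamma$. For mixed $\bi$, both
$\kappa^\bi(\gamma)$ and $\kappa^\bi(\eta)$ are zero. For any other $\bi$ they
agree because they depend on a single marginal. Theorem~\ref{thm:main} gives
$\gamma=\eta$. Finally, \eqref{eq:norm} is a special case of~\eqref{eq:inner}.
\end{proof}

\subsection{Features in Banach spaces}\label{app:banach}

Theorem~4 of \citet{bonnier23} replaces the kernels by feature maps
$\varphi_j:\cX_j\to\cB_j$ into real Banach spaces, so that
\[
  \kappa^\bi(\gamma)=\sum_{\pi\in P(m)}c_\pi\,\E_{\gamma^\bi_\pi}
  \big[\varphi_{j_1}(U_1)\otimes\dots\otimes\varphi_{j_m}(U_m)\big].
\]
We allow the tensor product to be completed in any norm for which the map
$(b_1,\dots,b_m)\mapsto b_1\otimes\dots\otimes b_m$ and all functionals
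$\ell_1\otimes\dots\otimes\ell_m$ with $\ell_a\in\cB_{j_a}^*$ are continuous.

\begin{theorem}[Banach-valued features]\label{thm:banach}
Suppose that $\varphi_1,\dots,\varphi_d$ are bounded, continuous and injective.
Then
\begin{enumerate}
\item $\kappa(\gamma)=\kappa(\eta)$ exactly when $\gamma=\eta$;
\item $\gamma$ is the product of its marginals exactly when
$\kappa^\bi(\gamma)=0$ for all mixed $\bi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $f_{j,\ell}(x)=\ell(\varphi_j(x_j))$ with $\ell\in\cB_j^*$ are
bounded and continuous, and they separate points by the Hahn--Banach theorem.
Applying $\ell_1\otimes\dots\otimes\ell_m$ to $\kappa^\bi(\gamma)$ gives
$\cum_\gamma(f_{j_1,\ell_1},\dots,f_{j_m,\ell_m})$. So item~1 follows from
Theorem~\ref{thm:scalar}.

For item~2, let $\gamma$ be a product measure and let $\bi$ be mixed. Consider
the signed measure $\sum_\pi c_\pi\gamma^\bi_\pi$, an interaction measure in
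the sense of \citet{streitberg90}. Its value on a Borel rectangle
$A_1\times\dots\times A_m$ is the joint cumulant of the functions
$x\mapsto\mathbf 1_{A_a}(x_{j_a})$, which is zero by Lemma~\ref{lem:vanish}.
The signed measure therefore vanishes, and so does $\kappa^\bi(\gamma)$, being
an integral against it. The converse follows from item~1 as in the proof of
Theorem~\ref{thm:independence}.
\end{proof}

\end{document}
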